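# Near-Minimax Reward-free Multitask Representation Learning in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared representation is known to make reinforcement learning (RL) on many tasks cheaper, but the size of the saving has not been determined. We study the reward-free problem of Cheng et al. (2022). There are $T$ low-rank Markov decision processes (MDPs) with horizon $H$, rank $d$ and $K$ actions. They share a feature map from a finite class $\Phi$ and have their own next-state embeddings from a finite class $\Psi$. Let $L_\Phi=\log(e|\Phi|)$ and $L_\Psi=\log(e|\Psi|)$. We show that
$$
\widetilde O\Big(\frac{H^2d}{\epsilon^2}\big[KL_\Phi+K\min\{T,L_\Phi\}L_\Psi+TL_\Psi\big]\Big)
$$
trajectories in total suffice for average accuracy $\epsilon\le 1/(H^2d)$. In effect, only about $L_\Phi$ tasks pay for the number of actions. No diversity or reachability assumption is needed. We prove a lower bound that matches in every parameter, up to logarithms, when $T\le KL_\Phi$, and is within a factor $H$ for larger $T$. The optimal cost per task therefore falls, stays flat, and then falls again as $T$ grows. The results are statistical, and our algorithms are not computationally efficient.

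## 1 Introduction

Multitask representation learning spreads the cost of finding good features over many related problems. In RL it is complicated by the need to explore each task before its data become informative. Cheng et al. (2022) formalized this for low-rank MDPs. Their main theorem shows that the reward-free algorithm REFUEL learns models and policies that are $\epsilon$-accurate on average over the tasks. Suppressing all logarithms, including those of $|\Phi|$ and $|\Psi|$, each task uses
$$
\frac1{\epsilon^2}\Big(\frac{H^3d^2K^2}{T}+H^3d^4K+H^5dK^2+H^5d^3K+\frac{H^5K^3}{dT}\Big)
$$
trajectories.

Single-task theory has since overtaken this bound. For known rewards, Huang and Cheng (2026) obtained the near-optimal rate $H^2dK(L_\Phi+L_\Psi)/\epsilon^2$, stated here after dividing their rewards by $H$. The joint model class has size $|\Phi||\Psi|^T$, so one would guess that the optimal multitask rate is $H^2dK(L_\Phi/T+L_\Psi)/\epsilon^2$ per task. This guess charges every task a factor $K$, which a learner with known features does not pay. Two questions follow.

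- Can many tasks remove the number of actions from the cost of a typical task?
- How many tasks does this take, and what is the optimal cost before that point?

**Main contributions:** We answer both questions under realizability alone.

- We attain $\widetilde O(H^2dK(L_\Phi/T+L_\Psi)/\epsilon^2)$ trajectories for each task, with equal budgets and for all $\epsilon$ (Theorem 4.1). This improves the REFUEL bound in $H$, $d$ and $K$.
- We show that this rate is not optimal when $T\gg L_\Phi$. Exploring a random sample of pilot tasks more heavily gives the total stated in the abstract (Theorem 5.1). If class sizes are suppressed as above, the average cost is $H^2d(1+K/T)/\epsilon^2$.
- We prove a lower bound containing all three terms, including the product $KL_\Phi L_\Psi$ (Theorem 6.1). We also show that equal budgets cannot remove the factor $K$ (Proposition 6.2).

Under the conditions of these theorems, and up to logarithms, the results combine as follows.

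| Number of tasks | Trajectories per task, in units of $H^2d/\epsilon^2$ | Lower bound |
|---|---|---|
| $T\le L_\Phi/L_\Psi$ | $KL_\Phi/T$ | matches |
| $L_\Phi/L_\Psi\le T\le L_\Phi$ | $KL_\Psi$ | matches |
| $L_\Phi\le T\le KL_\Phi$ | $KL_\Phi L_\Psi/T$ | matches |
| $T\ge KL_\Phi$ | $L_\Psi$ | within a factor $H$ |

**Notations:** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. For densities $p,q$, let $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $D^2(p,q)=1-\int\sqrt{pq}$. The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde O$ hides powers of $\log(2HdKT/(\epsilon\delta))$, but never $L_\Phi$ or $L_\Psi$.

## 2 Related work

**Multitask RL and representation transfer:** Our formulation is that of Cheng et al. (2022). Lu et al. (2021) and Agarwal et al. (2023) study transfer to a new task under coverage and task-relatedness assumptions. Huang et al. (2024) treat non-Markovian tasks and measure the benefit of sharing by the size of the joint model class. That mechanism explains the first row of the table, but not the third.

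Unequal treatment of tasks has been used in linear models. Kong et al. (2020) combine data-rich and data-poor regression tasks. Duong et al. (2024) devote some linear bandit tasks to learning a subspace, without assuming diversity.

**Single-task RL under low-rank MDPs:** Polynomial guarantees were given by Agarwal et al. (2020) and Uehara et al. (2022). For reward-free learning, Cheng et al. (2023) proved an upper bound of order $H^3d^2K(d^2+K)/\epsilon^2$, suppressing class sizes, and a lower bound of order $HdK/\epsilon^2$. Foster et al. (2021), Chen et al. (2022) and Amortila et al. (2024) reduce exploration to online estimation, and we follow that approach.

**Comparison to the closest single-task result:** Huang and Cheng (2026) settle the known-reward rate using only a maximum-likelihood oracle, which is computationally stronger than our guarantee. Like theirs, our analysis saves powers of $H$ through Hellinger distance between trajectories. Their hard instances let the agent wait for a good state while allowing one informative transition per episode. Ours use the same device, with a navigation tree as in Domingues et al. (2021). We do not claim the rate at $T=1$ as new. Our contribution is its dependence on $T$.

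**Borrowed techniques:** Our estimator mixes past posteriors as in Bousquet and Warmuth (2002). Our separating lists resemble the specifying sets of Hegedűs (1995). Their analysis combines an argument in the spirit of coverability (Xie et al., 2023) with uncertainty weighting (He et al., 2022; Ye et al., 2023). Lemma D.2(a) is a known subadditivity inequality (Jayram, 2009; Foster et al., 2024), which we prove for completeness.

## 3 Problem formulation

### 3.1 Episodic MDP

Fix a state space $\mathcal S$, a set $\mathcal A$ of $K$ actions, a horizon $H$ and an initial state $s_1$. An MDP is a sequence $P=(P_1,\dots,P_H)$ of transition densities. Policies are Markov and may randomize.

We write $P[\pi]$ for the law of $(s_1,a_1,\dots,s_{H+1})$ under $\pi$, and $\mathbb E_{P,\pi}$ for expectation under this law. The densities of $s_h$ and $(s_h,a_h)$ are $p_h^\pi(s)$ and $p_h^\pi(s,a)$. For an MDP $Q$ we write $q_h^\pi$. At $h=1$ the reference measure is the point mass at $s_1$. An integral over $\mathcal S\times\mathcal A$ sums over actions. We assume throughout that selections are measurable, which is automatic for countable $\mathcal S$.

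A reward $r=(r_h)$, with $r_h:\mathcal S\times\mathcal A\to[0,1]$, is *admissible* for $P$ if $\sum_hr_h(s_h,a_h)\le1$ almost surely under every policy. Let $V^\pi_{P,r}=\mathbb E_{P,\pi}\sum_hr_h$ and $V^*_{P,r}=\sup_\pi V^\pi_{P,r}$.

**Definition 3.1 (Low-rank MDPs; Agarwal et al., 2020).** A pair $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, $\mu:\mathcal S\to\mathbb R^d$ is *valid* if:

- $P^{\phi,\mu}(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ is a transition density;
- $\|\phi(s,a)\|_2\le1$ everywhere, and $\|\int\mu f\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

An MDP has rank $d$ if each of its kernels comes from a valid pair.

For kernels $A,B$, let $g(A,B)(s,a)=D^2(A(\cdot|s,a),B(\cdot|s,a))$. For MDPs $P,Q$, let
$$
\mathcal L_h(P,Q;\pi)=\mathbb E_{P,\pi}\,g(P_h,Q_h)(s_h,a_h),\qquad \mathcal L=\sum_h\mathcal L_h,\qquad \Delta(P,Q)=\sup_\pi\mathrm{TV}(P[\pi],Q[\pi]).
$$
Note that $\Delta$ is a pseudometric.

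### 3.2 Reward-free multitask RL

**Assumption 3.2 (Realizability).** The learner knows finite classes $\Phi,\Psi$. For every $h$ there is $\phi_h^*\in\Phi$ such that each task $t\in[T]$ has $P_h^{(t)}=P^{\phi^*_h,\mu_h^t}$ for a valid pair with $\mu_h^t\in\Psi$.

Let $\Psi_\phi$ be the set of $\mu\in\Psi$ that form a valid pair with $\phi$, and discard any $\phi$ for which it is empty. Let $\mathcal P$ be the finite set of MDPs whose kernels come from valid pairs in $\Phi\times\Psi$.

In each episode the learner chooses a task and a policy, and observes a trajectory without rewards. At the end it returns models $\widehat P^{(t)}$ and planning rules $r\mapsto\widehat\pi_t(r)$. With probability at least $1-\delta$, we require the two conclusions of Cheng et al. (2022):
$$
\frac1T\sum_t\sup_\pi\mathbb E_{P^{(t)},\pi}\mathrm{TV}\big(P_h^{(t)}(\cdot|s_h,a_h),\widehat P_h^{(t)}(\cdot|s_h,a_h)\big)\le\epsilon\quad\text{for all }h,\tag{1}
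$$
$$
\frac1T\sum_t\ \sup_{r\text{ admissible}}\Big(V^*_{P^{(t)},r}-V^{\widehat\pi_t(r)}_{P^{(t)},r}\Big)\le\epsilon.\tag{2}
$$
As is usual in reward-free RL, one event covers all rewards. Our upper bounds establish
$$
\frac1T\sum_t\Delta(P^{(t)},\widehat P^{(t)})\le\epsilon/3.\tag{3}
$$

This implies (1): the triangle inequality, applied to laws of $(s_h,a_h,s_{h+1})$, bounds each summand by $2\Delta$. It implies (2) if $\widehat\pi_t(r)$ maximizes $\mathbb E_{\widehat P^{(t)},\pi}\min\{1,\sum_hr_h\}$ to within $\epsilon/3$, since each gap is then at most $2\Delta+\epsilon/3$.

## 4 Multitask RL with equal budgets

### 4.1 Algorithm design

For $\epsilon,\delta\in(0,1)$, set
$$
\iota=C_0\log\frac{2HdKT}{\epsilon\delta},\qquad \eta=e^{-\iota},\qquad J=\lceil10d\iota\rceil,\qquad \beta=L_\Psi+\iota .
$$
We use three absolute constants. First $C_1$ is chosen large, then $c_0$ small, and finally $C_0$ large.

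**Sharing the representation across tasks:** Both algorithms use the following subroutine. Its rule $\Pi$ maps an MDP to a list of policies of fixed length.

> **EXPLORE** (tasks $t_1,\dots,t_m$, possibly repeated; budget $n$; rule $\Pi$)
>
> For every $h$, initialize $w_h$ to be uniform on $\Phi$. For each visit $i=1,\dots,m$:
>
> 1. For every $h$, put the prior $w_h(\phi)/|\Psi_\phi|$ on the valid pairs $(\phi,\mu)$.
> 2. For $k=1,\dots,n$, let $Q^{i,k}_h$ be the posterior mean of $P^{\phi,\mu}$ given the step-$h$ transitions seen earlier in this visit. Draw a policy uniformly from $\Pi(Q^{i,k})$ and run it once in task $t_i$.
> 3. Let $w_h'$ be the $\phi$-marginal of the final posterior. Set $w_h\leftarrow\frac m{m+1}w_h+\frac1{m+1}w_h'$.

**Greedy policy cover:** A posterior mean $Q$ need not have low rank, so we cover it greedily. For each $h$, choose $\rho_{h,1},\dots,\rho_{h,J}$ in turn, with $\rho_{h,j}$ attaining at least half of
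$$
\sup_\pi\int_{\mathcal S}\Big(q_h^\pi-4\sum_{i<j}q_h^{\rho_{h,i}}\Big)_+ .\tag{4}
$$
Let $\rho_{h,j}$ act uniformly at step $h$, which does not change the law of $s_h$. Let $\Pi_{\rm cov}(Q)$ list these $HJ$ policies, and put
$$
\nu_h^Q(s,a)=4\sum_{j\le J}q_h^{\rho_{h,j}}(s).
$$

**Projection:** Given MDPs $Q^{t,k}$ for $t\in[T]$ and $k\in[n]$, choose models $\widehat P^{(t)}_h=P^{\widehat\phi_h,\widehat\mu_h^t}$ with a common representation that minimize $\sum_{t,k}\Delta(\widehat P^{(t)},Q^{t,k})$. The true collection is a candidate, so
$$
\frac1T\sum_t\Delta(P^{(t)},\widehat P^{(t)})\le\frac2{Tn}\sum_{t,k}\Delta(P^{(t)},Q^{t,k}).\tag{5}
$$

**Algorithm 1** runs EXPLORE on tasks $1,\dots,T$ with rule $\Pi_{\rm cov}$ and $n=\lceil C_1H^2JK(\beta+L_\Phi/T)/\epsilon^2\rceil$, and then projects.

### 4.2 Theoretical results on sample complexity

**Theorem 4.1.** *Under Assumption 3.2, for any $\epsilon,\delta\in(0,1)$, Algorithm 1 satisfies (3), and hence (1) and (2), with probability at least $1-\delta$. The number of trajectories collected by each task is*
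$$
\widetilde O\Big(\frac{H^2dK}{\epsilon^2}\Big(\frac{L_\Phi}T+L_\Psi\Big)\Big).
$$

The proof, in Appendix A, has two steps. **Step 1** bounds the prediction error of EXPLORE. Each visit pays for $\Psi$, and all visits together pay once for $\Phi$. **Step 2** shows that an MDP which predicts a low-rank MDP well on its own greedy cover predicts it well under every policy.

## 5 Multitask RL with pilot tasks

### 5.1 Algorithm design

Suppose now that $T\ge L_\Phi$. We first find features that fit most tasks, and then use them to explore without trying all actions. Set
$$
\lambda=\frac1{H^2J},\qquad g_\lambda=\min\{\lambda,g\},\qquad \alpha=\frac{c_0}{\iota^2}\min\{\epsilon^2,\epsilon\lambda\},\qquad \bar l=\lceil\log_2(1/\alpha)\rceil .
$$

**Residual of a feature map:** For $P\in\mathcal P$ and $\phi\in\Phi$, define
$$
e_h(P,\phi)=\min_{\mu\in\Psi_\phi}\ \sup_{\pi_1,\dots,\pi_{HJ}}\int_{\mathcal S\times\mathcal A}\Big(\max_jp_h^{\pi_j}\Big)\,g_\lambda(P_h,P^{\phi,\mu}).\tag{6}
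$$
A state-action pair is counted once even if many of the policies visit it. Note that $e_h\le HJ\lambda=1/H$.

**Pilot phase:** A feature map may fail badly on a few tasks or slightly on many, so we test it at several scales. For $l=0,\dots,\bar l$, let
$$
\tau_l=2^l\alpha/H,\qquad m_l=\lceil2^{l+4}(L_\Phi+\iota)\rceil,\qquad n_l=\lceil C_1HJK\beta/\tau_l\rceil .
$$
Draw $m_l$ tasks independently and uniformly. Run a new copy of EXPLORE on them with budget $n_l$ and rule $\Pi_{\rm cov}$. For visit $i$ at this scale, compute
$$
\widehat e_{i,h}(\phi)=\min_{\mu\in\Psi_\phi}\frac1{n_l}\sum_k\int\nu_h^{Q^{i,k}}g_\lambda(Q_h^{i,k},P^{\phi,\mu}).
$$
For each $h$, choose $\widetilde\phi_h$ such that, at every scale $l$, at most $2L_\Phi$ visits have $\widehat e_{i,h}(\widetilde\phi_h)>\tau_l$. If there is no such map, choose arbitrarily. Put $e(P)=\sum_he_h(P,\widetilde\phi_h)$.

**Separating policies:** Given an MDP $Q$ and a level $\zeta$, build $\pi_1,\dots,\pi_{HJ}$ in turn. At stage $j$, let
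$$
\mathcal V_j=\Big\{P\in\mathcal P:\ e(P)+\sum_{i<j}\mathcal L(P,Q;\pi_i)\le\zeta\Big\}.\tag{7}
$$
Choose $\pi_j$ so that some $P,P'\in\mathcal V_j$ satisfy $\mathrm{TV}(P[\pi_j],P'[\pi_j])\ge\frac12\operatorname{diam}\mathcal V_j$, where the diameter is taken in $\Delta$. If $\mathcal V_j$ is empty, any policy will do. Let $\Pi_{\rm sep}(Q)$ concatenate these lists for $\zeta=2^l\alpha$, $l=0,\dots,\bar l$.

**Algorithm 2** runs the pilot phase. It then runs a new copy of EXPLORE on tasks $1,\dots,T$ with rule $\Pi_{\rm sep}$ and $n=\lceil H^2J\beta/\alpha\rceil$. It replaces each $Q=Q^{t,k}$ by a minimizer $\widetilde Q^{t,k}$ over $\mathcal P$ of
$$
A_Q(P)=e(P)+\sum_{\pi\in\Pi_{\rm sep}(Q)}\mathcal L(P,Q;\pi),\tag{8}
$$
and applies the projection to these minimizers.

### 5.2 Theoretical results on sample complexity

**Theorem 5.1.** *Under Assumption 3.2, for $T\ge L_\Phi$ and any $\epsilon,\delta\in(0,1)$, Algorithm 2 satisfies (3), and hence (1) and (2), with probability at least $1-\delta$. The total number of trajectories is*
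$$
\widetilde O\Big(H^2d\,(KL_\Phi+T)\,L_\Psi\Big(\frac1{\epsilon^2}+\frac{H^2d}{\epsilon}\Big)\Big).
$$

Using Algorithm 1 for $T<L_\Phi$ and Algorithm 2 otherwise gives the bound in the abstract.

The main difficulty is that $\widetilde\phi$ is only approximately correct. In linear models, action-independent exploration can amplify approximation error by $\sqrt d$ (Lattimore et al., 2020). Offsetting such a loss with a more accurate pilot phase would spoil the optimal rate. Our analysis uses the features only where a new policy more than doubles the largest previous occupancy. After a negligible truncation, this happens logarithmically often at each state-action pair, so the residual (6) is amplified only logarithmically.

The proof is in Appendix B. **Step 1** shows that the pilot phase makes the average residual small. **Step 2** bounds the diameter of (7), with only logarithmic dependence on $K$.

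## 6 Lower bounds

In this section $L_\Phi,L_\Psi$ are prescribed upper bounds on $\log(e|\Phi|)$ and $\log(e|\Psi|)$. Let $\kappa=\log(HdKT)$. For a sufficiently large absolute constant $C$, assume
$$
d\ge7,\quad K\ge2,\quad H\ge4\log_2d,\quad \epsilon\le2^{-12},\quad \delta\le\tfrac18,\quad \min\{L_\Phi,L_\Psi\}\ge C\kappa .\tag{9}
$$

**Theorem 6.1.** *Under (9), there are classes $\Phi,\Psi$ on a finite state space with the following property. Any learner that uses at most $N$ trajectories in total, and achieves (2) with probability at least $1-\delta$ on every realizable instance, has*
$$
N\gtrsim\frac{H^2dK}{\epsilon^2\log^2d}\Big(L_\Phi+\min\Big\{T,\frac{L_\Phi}{\kappa}\Big\}L_\Psi\Big)+\frac{HdTL_\Psi}{\epsilon^2\log d}.
$$

The learner may allocate episodes adaptively and use any planning rule. The product term arises because $\Phi$ can hide a separate location for each of about $L_\Phi/\kappa$ groups of tasks. Checking one location costs about $L_\Psi/\epsilon^2$ samples, since the signal there is invisible until the next-state embedding is nearly identified.

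The next result shows that Theorem 5.1 needs unequal budgets.

**Proposition 6.2.** *Under (9), there are classes $\Phi,\Psi$ such that any learner that uses at most $n$ trajectories in each task, and achieves (1) with probability at least $1-\delta$ on every realizable instance, has $n\gtrsim KL_\Psi/\epsilon^2$.*

Both proofs are in Appendix C.

## 7 Conclusion

Sharing a representation helps in two separate ranges of $T$. It first divides the cost of selecting from $\Phi$, and later divides the cost of trying all actions. Our bounds determine both ranges and the plateau between them.

Several questions remain. A gap of up to a factor $H$ is left when $T>KL_\Phi$, and Theorem 5.1 is shown to be sharp only for $\epsilon\le1/(H^2d)$. We have not determined the optimal rate under equal budgets for $T\gg L_\Phi$. Finally, our algorithms enumerate the model class, and we do not know whether a maximum-likelihood oracle suffices.

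## References

- Agarwal, Kakade, Krishnamurthy and Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. arXiv:2006.10814.
- Agarwal, Song, Sun, Wang, Wang and Zhang (2023). Provable benefits of representational transfer in reinforcement learning. arXiv:2205.14571.
- Amortila, Foster and Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- Bousquet and Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*.
- Chen, Mei and Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- Cheng, Feng, Yang, Zhang and Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. arXiv:2206.05900.
- Cheng, Huang, Yang and Liang (2023). Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859.
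- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Duong, Wang and Zhang (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*; arXiv:2501.13390.
- Foster, Han, Qian and Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- He, Zhou, Zhang and Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Hegedűs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Huang and Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Huang, Cheng, Yang, Tan and Liang (2024). Provable benefits of multi-task RL under non-Markovian decision making processes. arXiv:2310.13550.
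- Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Kong, Somani, Song, Kakade and Oh (2020). Meta-learning for mixed linear regression. arXiv:2002.08936.
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lu, Huang and Du (2021). On the power of multitask representation learning in linear MDP. arXiv:2106.08053.
- Uehara, Zhang and Sun (2022). Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Ye, Xiong, Gu and Zhang (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. arXiv:2212.05949.

# Supplementary Materials

Constants hidden by $\lesssim$ in the error bounds do not depend on $C_0,C_1,c_0$. For large $C_0$, the number $1/\eta$ exceeds any fixed polynomial in $H,d,K,T,1/\epsilon,1/\delta,\iota,1/c_0$. In particular, $H\eta/\alpha$ is as small as we wish, $\bar l+1\le\iota$, every call of EXPLORE has $mH\le e^{\iota/4}$, and
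$$
(1+HJ/\eta^2)^d<2^J.\tag{10}
$$

## A Proof of Theorem 4.1

**Proof Overview:** Proposition A.1 bounds the prediction error on the policies that are played. Proposition A.2 extends this bound to all policies.

### A.1 Step 1: Prediction error of EXPLORE

For a call of EXPLORE with list length $|\Pi|$, define
$$
R_{i,h}=\sum_{k=1}^n\frac1{|\Pi|}\sum_{\pi\in\Pi(Q^{i,k})}\mathcal L_h(P^{(t_i)},Q^{i,k};\pi).
$$

**Proposition A.1.** *With probability at least $1-e^{-\iota/2}$, there are $\ell_{i,h}\ge0$ such that $R_{i,h}\le\beta+\ell_{i,h}$ for all $i,h$, and $\sum_i\ell_{i,h}\le L_\Phi$ for all $h$.*

*Proof.* Let $X_{i,h}$ be the sum of $\log(P^{(t_i)}_h/Q_h^{i,k})$ over the step-$h$ transitions of visit $i$. By Bayes' rule, the final posterior of the true pair is its prior times $e^{X_{i,h}}$. Hence $w_h'(\phi^*_h)\ge w_h(\phi_h^*)e^{X_{i,h}}/|\Psi|$.

Put $\ell_{i,h}=(X_{i,h}-\log(m|\Psi|))_+$. The update multiplies $w_h(\phi_h^*)$ by at least $\frac m{m+1}e^{\ell_{i,h}}$. This weight starts at $1/|\Phi|$ and never exceeds one, so $\sum_i\ell_{i,h}\le\log|\Phi|+1$.

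Given the past, the expectation of $\sqrt{Q_h^{i,k}/P^{(t_i)}_h}$ at the observed transition is one minus the $k$-th summand of $R_{i,h}$. Since $1-x\le e^{-x}$, iterating gives $\mathbb E\exp(R_{i,h}-X_{i,h}/2)\le1$.

By Markov's inequality, $R_{i,h}\le X_{i,h}/2+3\iota/4$ for all $i,h$, except with probability $mHe^{-3\iota/4}\le e^{-\iota/2}$. Finally, $X_{i,h}\le\ell_{i,h}+L_\Psi+\iota/4$. ∎

### A.2 Step 2: The greedy cover controls every policy

Fix any MDP $Q$ and a rank-$d$ MDP $P$. Write $\nu_h=\nu_h^Q$ and
$$
\mathcal E_h=\sum_{\pi\in\Pi_{\rm cov}(Q)}\mathcal L_h(P,Q;\pi),\qquad \mathcal E=\sum_h\mathcal E_h,\qquad \xi_h=\sum_{j\le J}D^2(P[\rho_{h,j}],Q[\rho_{h,j}]).
$$
Lemma D.2(a) gives $\sum_h\xi_h\le10\mathcal E$.

**Proposition A.2.** *For every policy $\pi$, step $h$ and $\lambda'\in(0,1]$,*

*(a)* $\int_{\mathcal S\times\mathcal A}(q_h^\pi-\nu_h)_+\le4\eta+16\xi_h$;

*(b)* $\int_{\mathcal S\times\mathcal A}\nu_h\min\{\lambda',g(P_h,Q_h)\}\le8K\mathcal E_h+16K\lambda'\xi_h$;

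*(c)* $D^2(P[\pi],Q[\pi])\lesssim K\mathcal E+H\eta$.

*Proof.* (a) Since $\nu_h$ does not depend on the action, we have $(q_h^\pi(s,a)-\nu_h)_+\le\pi_h(a|s)(q_h^\pi(s)-\nu_h)_+$. So it suffices to treat state marginals. The case $h=1$ is immediate.

For $h\ge2$, let $P_{h-1}=P^{\phi,\mu}$. Let $p_j,q_j$ be the laws of $s_h$ under $\rho_{h,j}$ in $P$ and $Q$. Put
$$
x_j=\mathbb E_{P,\rho_{h,j}}\phi(s_{h-1},a_{h-1}),\qquad \Sigma_j=\frac{\eta^2}dI+\sum_{i<j}x_ix_i^\top .
$$
We have $\det\Sigma_{J+1}/\det\Sigma_1\le(1+J/\eta^2)^d<2^J$. So some $j\le J$ has $\|x_j\|_{\Sigma_j^{-1}}\le1$.

For a set $E\subseteq\mathcal S$, let $\theta=\int_E\mu$. Then
$$
p_j(E)=\langle x_j,\theta\rangle\le\|\theta\|_{\Sigma_j}\le\eta+\sum_{i<j}p_i(E).
$$
Applying Lemma D.1 to $q_j(E)$ and to each $p_i(E)$ gives
$$
q_j(E)\le4\sum_{i<j}q_i(E)+2\eta+8\xi_h .
$$
Thus the supremum (4) is at most $4\eta+16\xi_h$ at stage $j$. It can only decrease as policies are added, which proves (a).

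(b) Each $\rho_{h,j}$ acts uniformly at step $h$, so $\int\nu_hf=4K\sum_j\mathbb E_{Q,\rho_{h,j}}f(s_h,a_h)$. Apply Lemma D.1 to each term.

(c) Apply Lemma D.2(a) with expectations under $Q$:
$$
D^2(P[\pi],Q[\pi])\le10\sum_h\Big(\int\nu_h\,g(P_h,Q_h)+\int(q_h^\pi-\nu_h)_+\Big).
$$
Now use (a), and (b) with $\lambda'=1$. ∎

### A.3 Complexity characterization

The list $\Pi_{\rm cov}$ has length $HJ$. Propositions A.1 and A.2(c) therefore give
$$
\frac1{Tn}\sum_{t,k}\Delta(P^{(t)},Q^{t,k})^2\lesssim\frac{HJK}{Tn}\sum_{t,h}R_{t,h}+H\eta\le\frac{\epsilon^2}{C_1}+H\eta .
$$
For large $C_1$ and $C_0$, the left side is at most $(\epsilon/6)^2$. Jensen's inequality and (5) give (3). The failure probability is at most $e^{-\iota/2}\le\delta$, and $n$ has the stated order. ∎

## B Proof of Theorem 5.1

**Proof Overview:** We show that the average of $e(P^{(t)})$ is $O(\iota\alpha)$. We then show that two models with small residual are close whenever they both predict well on the separating policies.

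### B.1 Step 1: The pilot features fit most tasks

**Lemma B.1.** *For visit $i$ at scale $l$, let*
$$
b_{i,h}=\frac{HJK}{n_l}\Big(R_{i,h}+\frac1H\sum_{h'}R_{i,h'}\Big)+\eta .
$$
*Then $\widehat e_{i,h}(\phi_h^*)\lesssim b_{i,h}$, and $e_h(P^{(t_i)},\phi)\lesssim\widehat e_{i,h}(\phi)+b_{i,h}$ for every $\phi$.*

*Proof.* Write $P=P^{(t_i)}$, fix $Q=Q^{i,k}$, and use the notation of Section A.2. Since $\lambda\le1/H$, Proposition A.2(b) gives
$$
\int\nu_h\,g_\lambda(P_h,Q_h)\lesssim K(\mathcal E_h+\mathcal E/H).\tag{11}
$$
Averaging over $k$ proves the first claim.

For any $\pi$, Lemma D.1 and Proposition A.2(a),(c) give
$$
\int(p_h^\pi-2\nu_h)_+\le\int(p_h^\pi-2q_h^\pi)_++2\int(q_h^\pi-\nu_h)_+\lesssim K\mathcal E+H\eta .
$$
For any $HJ$ policies, $\max_jp_h^{\pi_j}\le2\nu_h+\sum_j(p_h^{\pi_j}-2\nu_h)_+$. Using $HJ\lambda=1/H$, the triangle inequality for $\sqrt{g_\lambda}$, and (11), we obtain
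$$
\int\Big(\max_jp_h^{\pi_j}\Big)g_\lambda(P_h,P^{\phi,\mu})\lesssim\int\nu_h\,g_\lambda(Q_h,P^{\phi,\mu})+K(\mathcal E_h+\mathcal E/H)+\eta .
$$
Average over $k$, take the supremum over the policies, and minimize over $\mu$. ∎

**Proposition B.2.** *With probability at least $1-\delta/2$, we have $\frac1T\sum_te(P^{(t)})\lesssim\iota\alpha$.*

*Proof.* Assume the conclusion of Proposition A.1 at every scale, and fix $h$ and $l$. The numbers $\ell_{i,h}+\frac1H\sum_{h'}\ell_{i,h'}$ sum over $i$ to at most $2L_\Phi$, so at most $2L_\Phi$ of them exceed one. Every other visit has $b_{i,h}\le3\tau_l/C_1+\eta$.

By Lemma B.1 and the choice of constants, those other visits have $\widehat e_{i,h}(\phi_h^*)\le\tau_l$. So $\phi_h^*$ passes the selection test, and therefore $\widetilde\phi_h$ does too. By Lemma B.1 again, there is an absolute constant $C_2\ge1$ such that at most $4L_\Phi$ visits at scale $l$ have $e_h(P^{(t_i)},\widetilde\phi_h)>C_2\tau_l$.

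Now fix a map $\phi$ for which more than a $2^{-l}$ fraction of all tasks have $e_h(P^{(t)},\phi)>C_2\tau_l$. The number of such tasks among the $m_l$ draws is binomial with mean at least $16(L_\Phi+\iota)$. By the Chernoff bound, it is at most $4L_\Phi$ with probability at most $e^{-2(L_\Phi+\iota)}$.

Take a union bound over $\phi,h,l$ and the calls of EXPLORE. With probability at least $1-\delta/2$, for all $h$ and $l$, at most a $2^{-l}$ fraction of the tasks have $e_h(P^{(t)},\widetilde\phi_h)>C_2\tau_l$. Since $e_h\le1/H\le\tau_{\bar l}$,
$$
\frac1T\sum_te_h(P^{(t)},\widetilde\phi_h)\le C_2\tau_0+\sum_{l<\bar l}2^{-l}C_2\tau_{l+1}\lesssim\frac{\iota\alpha}H .
$$
Summing over $h$ completes the proof. ∎

### B.2 Step 2: Few policies separate nearly linear models

Let $\psi(x)=\sqrt{\iota x}+\iota x/\lambda$. This function is increasing and concave.

**Proposition B.3.** *For any $\widetilde\phi$, any MDP $Q$ and any $\zeta\ge\alpha$, the set $\mathcal V_{HJ}$ in (7) is empty or has $\operatorname{diam}\mathcal V_{HJ}\lesssim\psi(\zeta)$.*

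*Proof.* Fix $P^0\in\mathcal V_{HJ}$. The sets $\mathcal V_j$ decrease, so $P^0$ lies in all of them. By the choice of $\pi_j$ and the triangle inequality, each $j\in[HJ]$ has a model $P^j\in\mathcal V_j$ with
$$
\mathrm{TV}(P^j[\pi_j],P^0[\pi_j])\ge\tfrac14\operatorname{diam}\mathcal V_{HJ}.
$$
It suffices to bound the left side for one $j$. For $j\ge0$, let $\bar P_h^j$ be the kernel $P^{\widetilde\phi_h,\mu}$ that attains the minimum in $e_h(P^j,\widetilde\phi_h)$.

**I) Fresh state-action pairs.** Let $p_{j,h}$ be the density of $(s_h,a_h)$ under $P^0$ and $\pi_j$. With an empty maximum equal to zero, define
$$
F_{j,h}=\Big\{p_{j,h}>2\max_{i<j}p_{i,h}\Big\}\cap\Big\{p_{j,h}>\eta\max_{i\le HJ}p_{i,h}\Big\},\qquad u_{j,h}=p_{j,h}\mathbf 1_{F_{j,h}} .
$$
Fix $(s,a,h)$. Along the indices $j$ with $(s,a)\in F_{j,h}$, the value $p_{j,h}(s,a)$ more than doubles each time, and it stays in a range of ratio $1/\eta$. There are thus at most $2\iota$ such indices. By (6), for every $j\ge0$,
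$$
\sum_{i\le HJ}\sum_h\mathbb E_{P^j,\pi_i}\big[\mathbf 1_{F_{i,h}}\,g_\lambda(P^j_h,\bar P^j_h)\big]\le2\iota\,e(P^j)\le2\iota\zeta .\tag{12}
$$

**II) Errors on earlier policies.** Fix $j\ge1$. Both $P^0$ and $P^j$ lie in $\mathcal V_j$. Comparing each with $Q$ by Lemma D.2(a) gives
$$
\sum_{i<j}D^2(P^0[\pi_i],P^j[\pi_i])\le40\zeta .
$$
Let $G_{i,h}$ be any functions of $(s_h,a_h)$ with values in $[0,\lambda]$. Then $\sum_hG_{i,h}\le1$, so Lemma D.1 gives
$$
\sum_{i<j}\sum_h\mathbb E_{P^0,\pi_i}G_{i,h}\le2\sum_{i<j}\sum_h\mathbb E_{P^j,\pi_i}G_{i,h}+160\zeta .\tag{13}
$$
Apply (13) to $g_\lambda(P_h^j,Q_h)$, and use $g_\lambda(P^0_h,P^j_h)\le2g_\lambda(P^0_h,Q_h)+2g_\lambda(P^j_h,Q_h)$. This yields
$$
\sum_{i<j}\sum_h\int p_{i,h}\,g_\lambda(P_h^0,P_h^j)\lesssim\zeta .\tag{14}
$$

Define
$$
f_{j,h}(s,a)=\mathrm{TV}\big(\bar P_h^0(\cdot|s,a),\bar P_h^j(\cdot|s,a)\big),\qquad B_{j,h}=\sum_{i<j}\int u_{i,h}\min\{\lambda,f_{j,h}^2\}.
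$$
Pointwise,
$$
\min\{\lambda,f_{j,h}^2\}\lesssim g_\lambda(\bar P^0_h,P_h^0)+g_\lambda(P_h^0,P_h^j)+g_\lambda(P^j_h,\bar P_h^j).
$$
The first term is controlled by (12), the second by (14), and the third by (13) followed by (12). So there is an absolute constant $C_3$ such that
$$
\sum_hB_{j,h}\le\bar B:=C_3\iota\zeta\qquad\text{for every }j.\tag{15}
$$

**III) A weighted potential.** Let $\Lambda=\lambda/(2\bar B)$ and $\Sigma_{1,h}=(\eta^2/d)I$. Define recursively
$$
v_{j,h}=\min\Big\{1,\frac{\Lambda}{\|\widetilde\phi_h\|^2_{\Sigma_{j,h}^{-1}}}\Big\},\qquad \Sigma_{j+1,h}=\Sigma_{j,h}+\int u_{j,h}v_{j,h}\widetilde\phi_h\widetilde\phi_h^\top,
$$
with $v_{j,h}=1$ where $\widetilde\phi_h=0$. Let $\sigma_{j,h}=\int u_{j,h}v_{j,h}\|\widetilde\phi_h\|^2_{\Sigma_{j,h}^{-1}}$.

For $M\succeq0$ we have $\det(I+M)\ge1+\operatorname{tr}M$. So stage $j$ multiplies $\prod_h\det\Sigma_{j,h}$ by at least $1+\sum_h\sigma_{j,h}$. By (10), the total growth over the $HJ$ stages is at most $(1+HJ/\eta^2)^{Hd}<2^{HJ}$. Hence some $j$ has $\sum_h\sigma_{j,h}\le1$. Fix this $j$.

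For a set $E\subseteq\mathcal S$, we can write $\bar P^j_h(E|s,a)-\bar P^0_h(E|s,a)=\langle\widetilde\phi_h(s,a),\theta\rangle$. Here $\|\theta\|_2\le2\sqrt d$ and $|\langle\widetilde\phi_h,\theta\rangle|\le f_{j,h}$. Therefore
$$
\|\theta\|^2_{\Sigma_{j,h}}\le4\eta^2+\sum_{i<j}\int u_{i,h}v_{i,h}\langle\widetilde\phi_h,\theta\rangle^2 .
$$
The region $\{f_{j,h}^2\le\lambda\}$ contributes at most $B_{j,h}$ to the sum. Its complement has mass at most $B_{j,h}/\lambda$ under $\sum_{i<j}u_{i,h}$. On the complement we use
$$
v_{i,h}\langle\widetilde\phi_h,\theta\rangle^2\le\Lambda\|\theta\|^2_{\Sigma_{i,h}}\le\Lambda\|\theta\|_{\Sigma_{j,h}}^2 .
$$
Since $\Lambda B_{j,h}/\lambda\le1/2$, rearranging gives $\|\theta\|^2_{\Sigma_{j,h}}\le8\eta^2+2B_{j,h}$. This holds for every $E$, so
$$
f_{j,h}\le\|\widetilde\phi_h\|_{\Sigma_{j,h}^{-1}}\sqrt{8\eta^2+2B_{j,h}} .
$$
Use this bound where $v_{j,h}=1$. The remaining region has $u_{j,h}$-mass at most $\sigma_{j,h}/\Lambda$, and $f_{j,h}\le1$ there. By the Cauchy–Schwarz inequality and (15),
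$$
\sum_h\int u_{j,h}f_{j,h}\le\sum_h\Big(\frac{\sigma_{j,h}}\Lambda+\sqrt{\sigma_{j,h}(8\eta^2+2B_{j,h})}\Big)\le\frac{2\bar B}\lambda+\sqrt{8H\eta^2+2\bar B}\lesssim\psi(\zeta).\tag{16}
$$

**IV) Final step.** Define two hybrid MDPs $W$ and $W'$. Outside $F_{j,h}$, both use $P_h^j$. On $F_{j,h}$, the MDP $W$ uses $\bar P_h^0$ and $W'$ uses $\bar P_h^j$.

Outside $F_{j,h}$ we have $p_{j,h}\le2\sum_{i<j}p_{i,h}+\eta\sum_{i\le HJ}p_{i,h}$. Hence (6) and (14) give
$$
\sum_h\mathbb E_{P^0,\pi_j}g_\lambda(P^0_h,W_h)\lesssim e(P^0)+\zeta+\eta H^2J\lambda\lesssim\zeta .
$$
Also $\sum_h\mathbb E_{P^j,\pi_j}g_\lambda(P_h^j,W_h')\le e(P^j)\le\zeta$. By Lemma D.2(c),
$$
\mathrm{TV}(P^0[\pi_j],W[\pi_j])+\mathrm{TV}(P^j[\pi_j],W'[\pi_j])\lesssim\psi(\zeta).
$$
Finally, Lemma D.2(b) and (16) give
$$
\begin{aligned}
\mathrm{TV}(W[\pi_j],W'[\pi_j])&\le2\,\mathbb E_{W,\pi_j}\min\Big\{1,\sum_h\mathbf 1_{F_{j,h}}f_{j,h}\Big\}\\
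&\le2\,\mathrm{TV}(P^0[\pi_j],W[\pi_j])+2\sum_h\int u_{j,h}f_{j,h}\lesssim\psi(\zeta).
\end{aligned}
$$
The triangle inequality completes the proof. ∎

### B.3 Complexity characterization

Fix $P=P^{(t)}$ and $Q=Q^{t,k}$ from the last call of EXPLORE. If $A_Q(P)\le1$, take the smallest level $\zeta=2^l\alpha$ with $\zeta\ge A_Q(P)$. Then $\zeta\le\alpha+2A_Q(P)$. Since $A_Q(\widetilde Q^{t,k})\le A_Q(P)$, both models lie in the set $\mathcal V_{HJ}$ for this level. Proposition B.3 gives
$$
\Delta(P,\widetilde Q^{t,k})\lesssim\psi(\alpha+A_Q(P)).
$$
If $A_Q(P)>1$, the same bound holds because $\Delta\le1$.

The list $\Pi_{\rm sep}$ has length at most $HJ\iota$, and $L_\Phi/T\le1$. By Propositions A.1 and B.2, with probability at least $1-\delta$,
$$
\frac1{Tn}\sum_{t,k}A_{Q^{t,k}}(P^{(t)})\le\frac1T\sum_te(P^{(t)})+\frac{H^2J\iota(\beta+1)}n\lesssim\iota\alpha .
$$
Concavity of $\psi$ now yields
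$$
\frac1{Tn}\sum_{t,k}\Delta(P^{(t)},\widetilde Q^{t,k})\lesssim\iota\sqrt\alpha+\frac{\iota^2\alpha}\lambda\le(\sqrt{c_0}+c_0)\epsilon .
$$
For small $c_0$ the left side is at most $\epsilon/6$, and (5) gives (3).

The pilot phase uses $\sum_lm_ln_l=O(\iota(L_\Phi+\iota)H^2JK\beta/\alpha)$ trajectories. The last call uses $O(TH^2J\beta/\alpha)$. Substituting $J=\widetilde O(d)$, $\beta=\widetilde O(L_\Psi)$ and $1/\alpha=\widetilde O(\epsilon^{-2}+H^2d/\epsilon)$ proves the theorem. ∎

## C Proofs of the lower bounds

**Proof Overview:** We construct instances with one hidden bit for each group of tasks and each block of steps. A successful planning rule reveals most of these bits. We then show that each bit requires many episodes of its own.

### C.1 Hard instances

Let $d_0=2^\ell$ be the largest power of two with $2d_0+3\le d$. Set
$$
B=\Big\lfloor\frac{H-1}{\ell+1}\Big\rfloor,\qquad\gamma=2^{11}\epsilon\le\tfrac12,\qquad Y=\lceil e^{L_\Psi/2}\rceil .
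$$
Then $d_0\gtrsim d$ and $B\gtrsim H/\log d$. The actions are $0,\dots,K-1$. The construction also uses integers $G,Z$ and a set of *cells* $\mathcal C\subseteq[d_0]\times[B]\times[K-1]$ of size $M$, all specified below.

Split the tasks into $G$ known groups, each of size at least $T/(2G)$. Tasks in the same group are identical. Each pair $(j,b)\in[G]\times[B]$ has its own parameters
$$
(\omega,c,u,v)\in\{0,1\}\times\mathcal C\times[Z]\times[Y].
$$

An episode passes through up to $B$ blocks of $\ell+1$ steps. Block $b$ of group $j$ works as follows.

1. The agent starts at the root of a binary tree and makes $\ell$ binary choices, which select a room $i\in[d_0]$. The last choice leads to a test state $(i,x,z)$, where $x\in[B]$ and $z\in\{\pm1\}^Z$ are fresh and uniform.
2. In the test state, action $0$ leads to the root for the next block.
3. An action $a\ge1$ *exits through* $(i,x,a)$. It leads to the exit state $y\in\{\pm1\}^Y$ with probability
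$$
2^{-Y}\big(1+\gamma\,\omega\,\mathbf 1\{(i,x,a)=c\}\,z_uy_v\big).\tag{17}
$$

All other transitions, including those from exit states and those after the last block, lead to an absorbing state $\bot$. In particular, each episode has at most one exit.

We factor each kernel by letting $\phi$ be a standard basis vector that names an outcome, and letting $\mu$ list the distributions of the outcomes. With at most $d$ outcomes, this satisfies Definition 3.1. A tree step has at most $d_0+1$ outcomes.

**Family I.** Take
$$
G=\min\Big\{T,\Big\lfloor \frac{L_\Phi}{8\kappa}\Big\rfloor\Big\},\qquad Z=\lfloor e^{L_\Phi/(4G)}\rfloor,\qquad \mathcal C=[d_0]\times[B]\times[K-1].
$$
Test states also display the group label, which is emitted by the $\mu$ of the preceding step.

The test step has five outcomes: the root, $\bot$, a uniform exit, and the two tilted exits $2^{-Y}(1\pm\gamma\omega y_v)$. Its shared feature map is determined by the pairs $(c,u)$ of all groups. Its $\mu$ is determined by $(\omega,v)$. Thus $|\Phi|\le(MZ)^G+H$ and $|\Psi|\le Y+G+H$.

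**Family II.** Take $G=T$, $Z=1$ and $\mathcal C=[d_0]\times\{1\}\times\{1\}$, with no group label. The test step has $2d_0+3$ outcomes: the root, $\bot$, a uniform exit, and one outcome for each cell and each value of $z_1$. The features are fixed, and $\mu$ is determined by $(\omega,c,v)$. Thus $|\Phi|\le H$ and $|\Psi|\le d_0Y+H$.

By (9), both families respect the prescribed class sizes.

### C.2 Step 1: Planning reveals the hidden bits

**Lemma C.1.** *Let $P,P'$ be two possible MDPs for one group, whose bit vectors $\omega,\omega'\in\{0,1\}^B$ differ in $k$ places. There is a reward, admissible for both, under which the suboptimality gaps of any policy in $P$ and in $P'$ sum to at least $\gamma k/(32B)$.*

*Proof.* By symmetry, assume that $E=\{b:\omega_b=1,\ \omega'_b=0\}$ has at least $k/2$ elements. At an exit state from a block $b\in E$, pay $(1+y_v)/2$, where $v$ is the parameter of $P$ for that block. Pay $1/2+\gamma/4$ for reaching the root after the last block. Pay nothing elsewhere.

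A policy has the same probability $p$ of exiting in both MDPs. In $P'$ every exit has mean reward at most $1/2$, so the gap is at least $p\gamma/4$.

In $P$ the policy has value at most $1/2+\gamma/4+p\gamma/4$. Compare it with the following policy. In each block of $E$, enter the room of $c$, and exit through $c$ exactly when $x$ matches $c$ and $z_u=1$. Never exit otherwise. This policy exits with probability
$$
p^*=1-\Big(1-\frac1{2B}\Big)^{|E|}\ge\frac{|E|}{4B}
$$
and has value $1/2+\gamma/4+p^*\gamma/4$. So the two gaps sum to at least $p^*\gamma/4\ge\gamma k/(32B)$. ∎

Given the learner's planning rules, choose any instance in the family for which they satisfy (2), and let $\widehat\omega$ be its bits. If there is none, choose arbitrarily.

When the learner succeeds, Lemma C.1 bounds the fraction of wrong bits, averaged over tasks, by $64\epsilon/\gamma$. Averaged over groups, this fraction is at most $128\epsilon/\gamma=1/16$. Draw all parameters independently and uniformly. Then
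$$
\frac1{GB}\sum_{j,b}\Pr(\widehat\omega_{j,b}\ne\omega_{j,b})\le\frac1{16}+\delta\le\frac3{16}.\tag{18}
$$

### C.3 Step 2: A lightly sampled cell is invisible

Let $m=\lfloor\log(YZ)/(2\gamma^2)\rfloor$, and suppose for a contradiction that $N<GBMm/4$. Fix $(j,b)$ and condition on the parameters of all other pairs.

Let $\mathbb P_0$ be the law of the transcript when $\omega=0$. Let $\mathbb P_c$ be its law when $\omega=1$, the cell is $c$, and $\theta=(u,v)$ is uniform. Let $\mathbb P_c'$ be the modification of $\mathbb P_c$ in which the tilt in (17) applies only to the first $m$ exits through $c$ at $(j,b)$.

**Lemma C.2.** $\mathrm{TV}(\mathbb P'_c,\mathbb P_0)\le1/8$.

*Proof.* All expectations are taken in the modified experiment, whose true parameter we call $\theta^*$. Let $w_k$ be the posterior of $\theta$ before episode $k$.

The next-observation laws under $\mathbb P_c'$ and $\mathbb P_0$ differ only at a tilted exit. There the KL divergence is at most the $\chi^2$ divergence, which equals
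$$
\gamma^2\,\mathbb E_{y\sim\mathrm{unif}}\Big(\sum_{u,v}w_k(u,v)z_uy_v\Big)^2 .
$$
Drop the indicator that this exit is taken, and average over the fresh context $z$. The functions $z_uy_v$ are orthonormal, so the chain rule gives
$$
\mathrm{KL}(\mathbb P'_c\|\mathbb P_0)\le\gamma^2\sum_{k\le N}\mathbb E\sum_\theta w_k(\theta)^2=\gamma^2\sum_{k\le N}\mathbb E\,w_k(\theta^*).
$$

Let $\mathsf R_\theta$ be the likelihood ratio of $\theta$ against $\mathbb P_0$ before episode $k$, and let $\bar{\mathsf R}$ be its average over $\theta$. Then $w_k(\theta^*)=\mathsf R_{\theta^*}/(YZ\,\bar{\mathsf R})$ and $\mathbb E[1/\bar{\mathsf R}]=1$.

Each tilted exit multiplies $\mathsf R_{\theta^*}$ by a factor of conditional mean $1+\gamma^2$. There are at most $m$ such exits, so $\mathbb E\,\mathsf R_{\theta^*}\le(1+\gamma^2)^m\le\sqrt{YZ}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\,w_k(\theta^*)\le\mathbb E\sqrt{w_k(\theta^*)}\le(YZ)^{-1/4}.\tag{19}
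$$

Since $GBM\le e^{2\kappa}$, the KL divergence is at most $e^{2\kappa}(YZ)^{-1/4}\log(YZ)$. By (9), this is at most $1/32$. Pinsker's inequality finishes the proof. ∎

### C.4 Proof of Theorem 6.1

Let $N_{j,b}$ count the exits at $(j,b)$, and let $N_c$ count those through $c$. The laws $\mathbb P_c$ and $\mathbb P'_c$ agree on the event $\{N_c\le m\}$. Hence
$$
\mathbb P_c(\widehat\omega_{j,b}=0)\ge\mathbb P_0(\widehat\omega_{j,b}=0)-\mathbb P_0(N_c>m)-\tfrac18 .
$$
By Markov's inequality, the average of $\mathbb P_0(N_c>m)$ over $c$ is at most $\mathbb E_0N_{j,b}/(Mm)$. Average also over the other parameters, and use $\Pr(\omega_{j,b}=0)=1/2$. This gives
$$
2\Pr(\widehat\omega_{j,b}\ne\omega_{j,b})\ge\frac78-\frac{2\,\mathbb EN_{j,b}}{Mm}.
$$
Each episode has at most one exit, so $\sum_{j,b}N_{j,b}\le N$. Averaging over $(j,b)$ and applying (18) yields $N\ge GBMm/4$, the desired contradiction. Therefore
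$$
N\gtrsim\frac{GBM(\log Y+\log Z)}{\epsilon^2}.
$$

In Family I, we have $M\gtrsim dBK$ and $G\log Z\gtrsim L_\Phi$, which gives the first term of the theorem. In Family II, we have $M\gtrsim d$ and $G=T$, which gives the second. Choose the family with the larger bound. ∎

### C.5 Proof of Proposition 6.2

Keep $Y$ as above, and now set $\gamma=8\epsilon$, $Z=16TK^2$ and $m=\lfloor\log Y/(2\gamma^2)\rfloor$. By (9), $Z\le2^{m/2}$ and $T2^{-m}\le1/16$.

Step 1 leads to a uniform context $z\in\mathcal A^Z$. At step 2 of task $t$, action $a$ leads to $y\in\{\pm1\}^Y$ with probability
$$
2^{-Y}\big(1+\gamma\,\omega\,\mathbf 1\{a=z_u\}\,y_{v_t}\big).
$$
All other transitions lead to $\bot$. The parameters $\omega\in\{0,1\}$, $u\in[Z]$ and $v_1,\dots,v_T\in[Y]$ are independent and uniform. The rank is at most three, $|\Phi|\le Z+2$ and $|\Psi|\le Y+3$.

A learner satisfying (1) determines $\omega$. Indeed, the statistic
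$$
\frac1T\sum_t\mathbb E_z\max_a\mathrm{TV}\big(\widehat P^{(t)}_2(\cdot|z,a),\mathrm{unif}\big)
$$
is at most $\epsilon$ if $\omega=0$, and at least $\gamma/2-\epsilon=3\epsilon$ if $\omega=1$.

Suppose $n\le Km/6$, and draw the $n$ contexts of each task in advance. Call an index $u'$ *heavy* for an action sequence if $a=z_{u'}$ occurs more than $m$ times. For a fixed sequence, the indices are heavy independently, each with probability at most $(en/(Km))^m\le2^{-m}$.

So the probability that some task has an action sequence with at least $K^2$ heavy indices is at most
$$
TK^n(Z2^{-m})^{K^2}\le T2^{-m}\le\tfrac1{16}.
$$
When $\omega=0$, the transcript is independent of $u$. The probability that some task plays $a=z_u$ more than $m$ times is then at most $1/16+TK^2/Z=1/8$.

Now fix $u$, and modify the case $\omega=1$ so that only the first $m$ such plays in each task are tilted. The posterior of $(v_t)$ is a product, and the argument for (19) bounds the expected squared norm of each factor by $Y^{-1/4}$. Sum over the $Tn$ episodes and over the $T$ possible choices of task in each. The KL divergence from the case $\omega=0$ is at most $T^2n\gamma^2Y^{-1/4}\le1/32$, so the total variation distance is at most $1/8$.

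As in Section C.4, when $\omega=1$ the learner therefore reports $\omega=0$ with probability at least $\frac78-\frac18-\frac18>\delta$. This contradiction shows that $n>Km/6\gtrsim KL_\Psi/\epsilon^2$. ∎

## D Auxiliary Lemmas

We use three standard facts: $D$ is a metric, it does not increase under marginalization, and $\mathrm{TV}\le\sqrt2D$. It follows that $\sqrt{g_\lambda}$ satisfies the triangle inequality pointwise.

**Lemma D.1 (Change of measure).** *For densities $p,q$, we have $\int(p-2q)_+\le4D^2(p,q)$. Hence $\mathbb E_pf\le2\mathbb E_qf+4\|f\|_\infty D^2(p,q)$ for every $f\ge0$.*

*Proof.* Pointwise, $p\le2q+2(\sqrt p-\sqrt q)^2$. ∎

**Lemma D.2 (Simulation lemmas).** *Let $P,Q$ be MDPs and $\pi$ a policy. Let $f_h=\mathrm{TV}(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h))$ and $x=\sum_h\mathbb E_{P,\pi}g_\lambda(P_h,Q_h)$. Then*

*(a)* $D^2(P[\pi],Q[\pi])\le10\,\mathcal L(P,Q;\pi)$;

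*(b)* $\mathrm{TV}(P[\pi],Q[\pi])\le2\,\mathbb E_{P,\pi}\min\{1,\sum_hf_h\}$;

*(c)* $\mathrm{TV}(P[\pi],Q[\pi])\le9\sqrt x+x/\lambda$.

*Proof.* (a) Work under $P[\pi]$ and write $\mathcal L=\mathcal L(P,Q;\pi)$. Let $X_h$ be the square root of the likelihood ratio of $Q$ to $P$ over the first $h$ transitions, with $X_0=1$. Given the history through $a_h$, its mean is $X_{h-1}(1-g(P_h,Q_h))$.

Let $\tau$ be the first $h$ with $X_h>2$, or $H$ if there is none. Then $1-\mathbb EX_\tau\le2\mathcal L$ and $\mathbb EX_\tau^2\le1$. Hence $\mathbb E(X_\tau-1)^2\le4\mathcal L$.

Since $y\le2(y-1)^2$ for $y\ge2$, we get $\mathbb E[X_\tau\mathbf 1\{X_\tau>2\}]\le8\mathcal L$. Therefore
$$
1-D^2(P[\pi],Q[\pi])=\mathbb EX_H\ge\mathbb E[X_\tau\mathbf 1\{X_\tau\le2\}]\ge1-10\mathcal L .
$$

(b) While the two trajectories agree, give them the same actions and couple their transitions maximally. Let $\tau$ be the first $h$ at which $\sum_{i\le h}f_i>1$ on the $P$-trajectory, or $\infty$ if there is none. A first disagreement at a step before $\tau$ has probability at most $\mathbb E\sum_{h<\tau}f_h$. Both this quantity and $\Pr(\tau\le H)$ are at most $\mathbb E\min\{1,\sum_hf_h\}$.

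(c) Let $W$ use $Q_h$ where $g(P_h,Q_h)\le\lambda$, and $P_h$ elsewhere. By (a), $\mathrm{TV}(P[\pi],W[\pi])\le\sqrt{20x}$.

The MDPs $W$ and $Q$ agree until a pair with $g(P_h,Q_h)>\lambda$ is visited. That event has probability at most $x/\lambda$ under $P$, and so at most $x/\lambda+\sqrt{20x}$ under $W$. Adding the two bounds proves (c). ∎
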